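\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Projected solutions for generalized Nash games\\ from Brouwer's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Calder\'on and Cotrina on the existence of projected solutions for generalized Nash games with pseudo-continuous and quasi-convex losses. It consists of one application of Brouwer's theorem to a finite weighted average, modelled on the map used by Nash for finite games. Best replies and set-valued fixed point theorems are not needed. The result for non-compact strategy sets follows as well, and for every norm rather than only the Euclidean one.
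\end{abstract}

\section{Introduction}\label{intro}

In a Nash game each of finitely many players minimizes a loss that depends on the choices of all of them, and an equilibrium is a profile from which nobody gains by deviating alone. For mixed strategies in finite games, Nash \cite{Nash} proved existence by moving each player towards the profitable deviations and applying Brouwer's theorem.

Debreu \cite{Debreu} and Arrow and Debreu \cite{AD} allowed the strategies available to a player to vary with the profile. Existence for these generalized games is usually proved with set-valued maps of optimal replies, as is its extension to non-ordered preferences by Shafer and Sonnenschein \cite{SS}.

In some models of electricity markets the constraint maps take values outside the strategy sets, and there may be no equilibrium. This led Aussel, Sultana and Vetrivel \cite{ASV} to define projected solutions, which they obtained for convex differentiable losses. Cotrina and Z\'u\~niga \cite{CZ} removed differentiability, Bueno and Cotrina \cite{BC} treated quasi-convex losses, and Castellani, Giuli and Latini \cite{CGL} allowed non-compact strategy sets. Sultana and Valecha \cite{SV} considered non-ordered preferences. Calder\'on and Cotrina \cite{CC} proved existence for pseudo-continuous and quasi-convex losses in two settings: compact strategy sets with an arbitrary norm \cite[Theorem 3.2]{CC}, and closed strategy sets with the Euclidean norm \cite[Theorem 3.5]{CC}. Our purpose is to show that Nash's elementary argument is enough for both theorems, once each deviation is replaced by the nearest point of the current constraint set.

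The devices we combine are known. The weighted average is Nash's, and the use of an open cover to retain finitely many deviations goes back to Nikaid\^o and Isoda \cite{NI}. Measuring a strict preference by a distance is due to Shafer and Sonnenschein, and it was applied to projected solutions in \cite{SV}. Assigning the projection to an additional player is an idea of \cite{CC}. Geanakoplos \cite{Gea} showed, for Nash and Walras equilibria, that Kakutani's theorem can be avoided by asking agents to improve instead of optimize. Our contribution is the direct proof obtained by putting these ideas together.

Section \ref{preli} fixes the terminology. Section \ref{main} contains the proof for compact strategy sets, the extension to closed ones, and a comparison with earlier arguments.

\section{Preliminaries}\label{preli}

We write $|\cdot|$ for the Euclidean norm, in any dimension, and $\|\cdot\|$ for a fixed arbitrary norm in $\R^n$. For $K\subset\R^n$ and $y\in\R^n$, let
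\[
P_K(y)=\argmin_{x\in K}\|y-x\|.
\]
This set may have many elements. For the Euclidean norm, a non-empty closed convex set has exactly one point nearest to a given point.

A set-valued map $T:K\tos\R^m$ is \emph{upper semicontinuous} if $\{x:T(x)\subset V\}$ is open in $K$ for every open $V\subset\R^m$, and \emph{lower semicontinuous} if the same holds for $\{x:T(x)\cap V\neq\emptyset\}$. It is \emph{continuous} if it has both properties. The union of its values is denoted by $T(K)$.

A function $f:\R^m\to\R$ is \emph{pseudo-continuous} \cite{MS} if the sets
\[
\{f<f(c)\}\quad\mbox{and}\quad\{f>f(c)\}
\]
are open for every $c\in\R^m$. It is \emph{quasi-convex} if its value at a convex combination of finitely many points never exceeds the largest of its values at those points.

The only existence result that we import is Brouwer's theorem: \emph{a continuous map from a non-empty, convex and compact subset of $\R^m$ to itself has a fixed point.}

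\section{The generalized Nash equilibrium problem}\label{main}

Let $N=\{1,\dots,p\}$ be the set of players and $\R^n=\prod_{\nu\in N}\R^{n_\nu}$. The $\nu$-th block of a profile $y$ is $y^\nu$, and $(v,y^{-\nu})$ is the profile in which that block has been replaced by $v$. A game is given by a set $K\subset\R^n$ and, for each $\nu\in N$, a constraint map $X_\nu:K\tos\R^{n_\nu}$ and a loss $\theta_\nu:\R^n\to\R$. In \cite{CC} the set $K$ is a product of individual strategy sets $K_\nu$. We include that case, but do not require it.

A point $x\in K$ is a \emph{projected solution} if there is $y\in\prod_{\nu\in N}X_\nu(x)$ such that
\begin{enumerate}
\item $x\in P_K(y)$, and
\item $\theta_\nu(y)\leq\theta_\nu(v,y^{-\nu})$ for all $\nu\in N$ and all $v\in X_\nu(x)$.
\end{enumerate}

\subsection{Existence result}

We begin with two standard facts, proved here in full. The first provides a substitute for the gain $\max\{0,f(b)-f(a)\}$ when $f$ is not continuous.

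\begin{proposition}\label{gain}
If $f:\R^m\to\R$ is pseudo-continuous, there is a continuous function $g:\R^m\times\R^m\to[0,\infty)$ such that $g(a,b)>0$ exactly when $f(a)<f(b)$.
\end{proposition}
\begin{proof}
Let $g$ be the Euclidean distance to the non-empty set $S=\{(a,b):f(a)\geq f(b)\}$. It is continuous and vanishes on $S$. If $f(a)<f(b)$, the non-empty open sets $\{f<f(b)\}$ and $\{f>f(a)\}$ cover the connected space $\R^m$, so they share a point $c$. Then $\{f<f(c)\}\times\{f>f(c)\}$ is a neighbourhood of $(a,b)$ disjoint from $S$, and hence $g(a,b)>0$.
\end{proof}

\begin{proposition}\label{nearest}
Let $T:K\tos\R^m$ be continuous, with non-empty, convex and compact values, and let $T(K)$ be bounded. Then the point $q(x,w)$ of $T(x)$ nearest to $w$ in the Euclidean norm is a continuous function of $(x,w)\in K\times\R^m$.
\end{proposition}
\begin{proof}
Let $(x_k,w_k)\to(x,w)$, let $u$ be a cluster point of the bounded sequence $q_k=q(x_k,w_k)$, and let $\varepsilon>0$. For large $k$, the set $T(x_k)$ lies within $\varepsilon$ of $T(x)$ and contains a point within $\varepsilon$ of $q(x,w)$. Therefore
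\[
\operatorname{dist}(q_k,T(x))\leq\varepsilon\quad\mbox{and}\quad|w_k-q_k|\leq|w_k-q(x,w)|+\varepsilon.
\]
As $\varepsilon$ is arbitrary, $u\in T(x)$ and $|w-u|\leq|w-q(x,w)|$. Thus $q(x,w)$ is the only cluster point.
\end{proof}

For $K=\prod_{\nu\in N}K_\nu$, the next statement is \cite[Theorem 3.2]{CC}.

\begin{theorem}\label{compact}
For every norm $\|\cdot\|$, the game has a projected solution provided that
\begin{enumerate}
\item $K$ is non-empty, convex and compact;
\item each $X_\nu$ is continuous, and its values are non-empty, convex and compact;
\item each $\theta_\nu$ is pseudo-continuous;
\item each $\theta_\nu(\cdot,y^{-\nu})$ is quasi-convex, whatever $y^{-\nu}$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $X_\nu$ is locally bounded by upper semicontinuity, and $K$ is compact, so $X_\nu(K)$ lies in a closed ball $B_\nu$. Put $Z=K\times B_1\times\dots\times B_p$, and write $z=(z^0,z^1,\dots,z^p)=(x,y)$ with $x=z^0$. We regard $x$ as the strategy of a player $0$, and set
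\[
X_0(x)=K,\qquad f_0(z)=\|y-x\|,\qquad f_\nu(z)=\theta_\nu(y)\quad(\nu\in N).
\]
From here on $\nu$ ranges over $\{0,\dots,p\}$. Each $f_\nu$ is pseudo-continuous on $\R^{2n}$ and quasi-convex in $z^\nu$. Call $z\in Z$ \emph{feasible} if $z^\nu\in X_\nu(z^0)$ for all $\nu$, and call $v$ an \emph{improvement} for $\nu$ at $z$ if $v\in X_\nu(z^0)$ and $f_\nu(v,z^{-\nu})<f_\nu(z)$. Suppose that there is no projected solution. By definition, at every feasible point some player then has an improvement.

For $z,w\in Z$, let $\pi_\nu(z,w)$ be the point of $X_\nu(z^0)$ nearest to $w^\nu$ in the Euclidean norm, and let
\[
a_\nu(z,w)=g_\nu\big((\pi_\nu(z,w),z^{-\nu}),\,z\big)\geq0,
\]
where $g_\nu$ is given by Proposition \ref{gain} for $f_\nu$. By Proposition \ref{nearest}, both $\pi_\nu$ and $a_\nu$ are continuous. Moreover, $a_\nu(z,w)>0$ exactly when $\pi_\nu(z,w)$ is an improvement for $\nu$ at $z$.

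The feasible points form the compact set $F=\{z\in Z:\pi_\nu(z,z)=z^\nu\mbox{ for all }\nu\}$. The open sets $\{z:a_\nu(z,w)>0\}$, indexed by $\nu$ and $w\in Z$, cover $F$, because an improvement $v$ for $\nu$ at $z$ equals $\pi_\nu(z,w)$ with $w=(v,z^{-\nu})$. Hence there is a finite set $W\subset Z$ such that
\begin{equation}\label{cover}
\mbox{for every }z\in F\mbox{ there is }\nu\mbox{ with }\sum_{w\in W}a_\nu(z,w)>0.
\end{equation}
Define
\begin{equation}\label{map}
\Phi_\nu(z)=\frac{\pi_\nu(z,z)+\sum_{w\in W}a_\nu(z,w)\,\pi_\nu(z,w)}{1+\sum_{w\in W}a_\nu(z,w)}.
\end{equation}
This is an average of points of the convex set $X_\nu(z^0)$, so it belongs to $X_\nu(z^0)$. Thus $\Phi=(\Phi_0,\dots,\Phi_p)$ maps $Z$ continuously into itself, and the fixed point $z$ given by Brouwer's theorem is feasible. Substituting $\Phi_\nu(z)=z^\nu=\pi_\nu(z,z)$ in \eqref{map}, we get
\[
\Big(\sum_{w\in W}a_\nu(z,w)\Big)z^\nu=\sum_{w\in W}a_\nu(z,w)\,\pi_\nu(z,w).
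\]
For the player $\nu$ in \eqref{cover}, this expresses $z^\nu$ as a convex combination of improvements for $\nu$ at $z$. Quasi-convexity yields $f_\nu(z)<f_\nu(z)$, a contradiction.
\end{proof}

\begin{remark}
Brouwer's theorem is itself a particular case of Theorem \ref{compact}. Given a continuous map $h:K\to K$, take one player with $X_1(x)=\{h(x)\}$ and $\theta_1=0$. A projected solution satisfies $x\in P_K(h(x))=\{h(x)\}$.
\end{remark}

\subsection{The non-compact case}

No second fixed point argument is required here. For the Euclidean norm and $K=\prod_{\nu\in N}K_\nu$, the following result is \cite[Theorem 3.5]{CC}.

\begin{theorem}\label{closed}
Let $K$ be non-empty, convex and closed, let assumptions 2--4 of Theorem \ref{compact} hold, and let every $X_\nu(K)$ be bounded. Then, for every norm $\|\cdot\|$, the game has a projected solution.
\end{theorem}
\begin{proof}
Fix $c\in K$ and $r>0$ such that $\|y-c\|\leq r$ for all $y\in\prod_{\nu\in N}X_\nu(K)$. Apply Theorem \ref{compact} to the game restricted to $C=\{u\in K:\|u-c\|\leq2r\}$. We obtain a projected solution $x$, with an associated profile $y$ such that $x\in P_C(y)$. For $u\in K\setminus C$,
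\[
\|y-u\|\geq\|u-c\|-\|y-c\|>r\geq\|y-c\|\geq\|y-x\|.
\]
Hence $x\in P_K(y)$, and $x$ is a projected solution of the original game.
\end{proof}

In \cite[Remark 3.6]{CC}, other norms are admitted when $P_K$ is single-valued and continuous. Theorem \ref{closed} also applies when this fails.

\begin{example}
Give $\R^2$ the maximum norm, and take
\[
K=(-\infty,0]\times\R,\quad X_1(s,t)=[1,2],\quad X_2(s,t)=[\sin t,2],\quad\theta_\nu(y)=y^\nu.
\]
The assumptions of Theorem \ref{closed} hold. For $x=(s,t)$, the only admissible profile at which both players are optimal is $y=(1,\sin t)$, and $P_K(y)=\{0\}\times[\sin t-1,\sin t+1]$ is a segment. The projected solutions are the points $(0,t)$ with $|t-\sin t|\leq1$.
\end{example}

\subsection{Comparison with earlier proofs}

The proof of \cite[Theorem 3.2]{CC} uses the upper semicontinuity of $P_K$, a maximum theorem for pseudo-continuous functions \cite[Theorem 3.4]{Co}, and Lassonde's fixed point theorem for compositions of set-valued maps \cite{Las}. That maximum theorem rests in turn on one of Tian and Zhou \cite{TZ}. A second argument in \cite{CC} adds a player and then invokes an equilibrium theorem for pseudo-continuous generalized games, which carries the whole difficulty.

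The shortest earlier scheme known to us applies a theorem of Kakutani type to
\[
(x,y)\mapsto P_K(y)\times M(x,y),
\]
where $M(x,y)$ is a set of optimal replies. Cotrina and Z\'u\~niga use it for continuous bifunctions in their second proof of \cite[Corollary 4.2]{CZ}. Sultana and Valecha use it for the Euclidean norm in \cite[Theorem 4.2]{SV}, taking convex hulls of the maximizers of a distance function like the one in Proposition \ref{gain}. Along this route one must show that optimal replies exist, that they depend upper semicontinuously on the profile, and that the resulting map has convex values. One then needs a set-valued fixed point theorem, whose usual deduction from Brouwer's theorem involves a sequence of approximating maps and a passage to the limit. The other method of \cite{CZ}, in Theorem 4.1 there, relies on Michael's selection theorem for maps whose values need not be closed.

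These arguments are brief once their tools are granted, and the simplification here consists in doing without those tools. No loss is ever minimized, and no property of the map $P_K$ is used. All that is left of the maximum theorem is Proposition \ref{nearest}, on Euclidean nearest points. Brouwer's theorem is applied once, to the finite formula \eqref{map}, and no approximation follows.

\section*{Conclusions}
Both existence theorems of Calder\'on and Cotrina follow from Nash's averaging argument, applied to deviations that have been projected onto the constraint sets. Convexity of these sets makes a fixed point feasible, and quasi-convexity prevents a strategy from being an average of its own improvements. In the non-compact case, the restriction on the norm turns out to be unnecessary.

\end{document}
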